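# The Logic of Situated Conditionals under Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A situated conditional says what normally holds, on some condition, in a situation that may be contrary to fact. The existing semantics enters a plausible situation by conditioning, and so cannot separate 'if it was not' from 'had it not been'. We study the semantics in which ranked expectations are instead moved to the closest worlds of the situation, as in the Stalnaker–Lewis theory of counterfactuals. The vocabulary is finite, and distinct states may share a valuation. We show that this semantics is characterised by the postulates for rational consequence, success, extensionality, and three further Horn rules. The logic is the same for linear, total and partial similarity orders, and the existing semantics is a special case. Without rational monotonicity, the postulates form a complete calculus for entailment, and for Adams's probabilistic validity under imaging along linear orders. We then obtain a counterpart of rational closure, and reduce both forms of reasoning to polynomially many satisfiability tests. Finally, we prove that if statements may also be conditioned on factual evidence before the supposition is made, no finite set of postulate schemata suffices.

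## 1. Introduction

People reason about what is normally the case, about what would have been the case, and often about both at once. Each kind of reasoning has a standard semantics. Expectations are modelled by ranking possibilities [13, 15], and counterfactuals by moving to the closest worlds in which the supposition holds [18, 24].

Casini, Meyer and Varzinczak [6] introduced a language for the combination. Their *situated conditional* $\alpha\mid\!\sim_\gamma\beta$ says that, in the situation $\gamma$, if $\alpha$ then normally $\beta$. Their semantics treats a change of situation as a belief revision. A variant of an example of Adams [1] shows what this leaves out.

**Example 1.1.** An agent expects that hunters wiped out the dodo ($\mathsf h$), and that it is extinct ($\mathsf e$). If hunters did not wipe it out, it is extinct all the same, since something else did. Had hunters not wiped it out, it would presumably have survived, unless a volcano had erupted ($\mathsf v$). That is,

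$$d_1:\ \top\mid\!\sim_\top \mathsf h\wedge\mathsf e,\qquad d_2:\ \neg\mathsf h\mid\!\sim_\top\mathsf e,\qquad d_3:\ \top\mid\!\sim_{\neg\mathsf h}\neg\mathsf e,\qquad d_4:\ \mathsf v\mid\!\sim_{\neg\mathsf h}\mathsf e .$$

In the semantics of [6], $d_3$ yields $\neg\mathsf h\mid\!\sim_\top\neg\mathsf e$. With $d_2$ this gives $\neg\mathsf h\mid\!\sim_\top\bot$, so the agent cannot admit any doubt about $\mathsf h$.

The classical remedy is *imaging* [7, 19]: each possibility passes its plausibility to its closest $\gamma$-worlds. We ask what the logic of situated conditionals becomes under this operation, or in other words, what the joint logic of the two standard semantics is in this language.

The difficulty is that conditionals compare plausibilities only within one situation, whereas a model places all situations on one scale. A representation theorem has to construct that scale. For distance-based revision, the analogous problem is obstructed by arbitrarily long cycles, and there is no finite characterisation [4, 23].

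Our main result, Theorem 3.1, is that for imaging three short rules suffice to connect the situations. Theorem 4.1 shows that the same rules give a complete calculus for entailment. Theorem 6.1 shows that long cycles return once factual evidence is added to the language. Throughout, the vocabulary is finite and, as in [13], several states may carry the same valuation.

Section 2 fixes the background. Section 3 presents the semantics, the postulates and the representation theorem. Section 4 treats entailment and closure, and Section 5 their computation. Section 6 adds factual evidence. Sections 7 and 8 discuss related work and remaining questions. The longer proofs are collected in the appendix.

## 2. Formal background

Fix a finite set of atoms. Let $\mathcal U$ be the set of valuations, let $N=|\mathcal U|$, and let $[\alpha]$ be the set of models of a sentence $\alpha$. We sometimes write a valuation, or a set of valuations, in place of a sentence characterising it.

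### 2.1. Rational consequence

A *ranking* of a finite set is a map $r$ from it to $\mathbb N\cup\{\infty\}$. For a subset $X$ we put $r(X)=\min_{x\in X}r(x)$, with $r(\emptyset)=\infty$. A ranking of $\mathcal U$ *satisfies* $\alpha\mid\!\sim\beta$ if

$$r([\alpha\wedge\neg\beta])=\infty\quad\text{or}\quad r([\alpha\wedge\beta])<r([\alpha\wedge\neg\beta]).$$

Satisfaction depends only on the *layers* of $r$. Layer $L_0$ contains the valuations of least finite rank, $L_1$ those of the next finite rank that occurs, and so on. Once the finite ranks are exhausted, all layers are empty.

System **P** [13] consists of the following rules.

- (Ref) $\alpha\mid\!\sim\alpha$.
- (LLE) If $\alpha\equiv\delta$ and $\alpha\mid\!\sim\beta$, then $\delta\mid\!\sim\beta$.
- (RW) If $\alpha\mid\!\sim\beta$ and $\beta\models\delta$, then $\alpha\mid\!\sim\delta$.
- (And) If $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\sim\delta$, then $\alpha\mid\!\sim\beta\wedge\delta$.
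- (Or) If $\alpha\mid\!\sim\beta$ and $\delta\mid\!\sim\beta$, then $\alpha\vee\delta\mid\!\sim\beta$.
- (CM) If $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\sim\delta$, then $\alpha\wedge\delta\mid\!\sim\beta$.

Rational monotonicity (RM) says that $\alpha\mid\!\sim\beta$ implies $\alpha\mid\!\sim\neg\delta$ or $\alpha\wedge\delta\mid\!\sim\beta$.

**Theorem 2.1** (Lehmann and Magidor [15]). *(a) A binary relation on sentences satisfies **P** and RM iff it consists of the conditionals satisfied by some ranking of $\mathcal U$. (b) A conditional is derivable in **P** from a set of conditionals iff it holds in every ranking of $\mathcal U$ that satisfies the set.*

### 2.2. Epistemic interpretations

A *statement* is an expression $\alpha\mid\!\sim_\gamma\beta$, and a *situated relation* is a set of statements.

An *epistemic interpretation* [6] amounts to disjoint tiers $T_0,\dots,T_m\subseteq\mathcal U$ and a map $\rho$ from their union to $\mathbb N$. It satisfies $\alpha\mid\!\sim_\gamma\beta$ if, within the first tier that meets $[\gamma]$, all $\rho$-least models of $\alpha\wedge\gamma$ satisfy $\beta$. The statement also holds if no tier meets $[\gamma]$. In [6] there are two tiers, and further tiers are proposed as an extension.

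These interpretations validate the postulate (Inc), by which $\alpha\mid\!\sim_\gamma\beta$ implies $\alpha\wedge\gamma\mid\!\sim_\top\beta$. This is the inference used in Example 1.1.

## 3. Situated conditionals under imaging

We now give each state its own view of which states are closest.

**Definition 3.1** (Similarity Interpretation). A *similarity interpretation* $M$ consists of:

- a finite set $S$ of states, with a labelling $\ell:S\to\mathcal U$;
- a ranking $\kappa$ of $S$;
- for each $s\in S$, a set $S_s\subseteq S$ containing $s$, with a strict partial order $\prec_s$ whose least element is $s$.

It is a *Lewis* interpretation if every $\prec_s$ is the strict part of a total preorder, and a *Stalnaker* interpretation if every $\prec_s$ is linear. It is *universal* if $S_s=S$ for all $s$.

**Definition 3.2** (Image and Satisfaction). For $A\subseteq\mathcal U$, let $f_s(A)$ be the set of labels of the $\prec_s$-minimal members of $\{t\in S_s:\ell(t)\in A\}$. The *image* of $\kappa$ on $A$ is the ranking

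$$\kappa_A(w)=\min\{\kappa(s): w\in f_s(A)\}.$$

We say that $M$ *satisfies* $\alpha\mid\!\sim_\gamma\beta$ if $\kappa_{[\gamma]}$ satisfies $\alpha\mid\!\sim\beta$. It *generates* the set of statements it satisfies.

Since $f_s(\mathcal U)=\{\ell(s)\}$, the situation $\top$ gives the agent's expectations about the actual world. In the terms of belief change, $\alpha\mid\!\sim_\gamma\beta$ says that $\beta$ is believed after an update by $\gamma$ followed by a revision by $\alpha$.

One family of Stalnaker interpretations will be used repeatedly. A *sequence* is a nonempty list of distinct valuations. In a *sequence interpretation*, the states are all the sequences. The state $s=(u_1,\dots,u_m)$ has label $u_1$, and $S_s$ consists of $s,(u_2),\dots,(u_m)$, in that order. Thus $f_s(A)$ contains just the first member of $s$ in $A$, if there is one. Such an interpretation is specified by its ranking.

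**Example 3.1.** Give rank 0 to the sequence $(\mathsf h\mathsf e\bar{\mathsf v},\ \bar{\mathsf h}\bar{\mathsf e}\bar{\mathsf v})$, rank 1 to $(\bar{\mathsf h}\mathsf e\mathsf v)$, and rank $\infty$ to all others. Then $d_1,\dots,d_4$ hold, and $\neg\mathsf h\mid\!\sim_\top\bot$ does not.

When the numerical values of the images are given, a description follows from the decomposition of choice functions due to Aizerman and Malishevski [3].

**Lemma 3.1.** *Let $(r_A)_{A\subseteq\mathcal U}$ be rankings of $\mathcal U$, with $r_A$ infinite outside $A$. Put $C_t(A)=\{w:r_A(w)\le t\}$. The $r_A$ are the images of a similarity interpretation iff, for all $t\in\mathbb N$ and $B\subseteq A$,*

- *(H) $C_t(A)\cap B\subseteq C_t(B)$, and*
- *(O) if $C_t(A)\subseteq B$, then $C_t(B)=C_t(A)$.*

*In that case they are the images of a sequence interpretation. If moreover $r_{\{u\}}(u)\in\{0,\infty\}$ for all $u$, they are also the images of a universal Stalnaker interpretation.*

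It follows that, for $X\subseteq B\subseteq A$,

$$\min\{\kappa_A(X),\ \kappa_A(A\setminus B)\}\ \le\ \kappa_B(X)\ \le\ \kappa_A(X).\tag{1}$$

The right inequality is (H). For the left one, suppose $t=\kappa_B(X)<\kappa_A(A\setminus B)$. Then $C_t(A)\subseteq B$, so $C_t(A)=C_t(B)$, and this set meets $X$.

**Proposition 3.1.** *The statements satisfied by an epistemic interpretation, with any number of tiers, are exactly those satisfied by some similarity interpretation.*

*Proof.* Let $T$ be the first tier that meets $A$, or $\emptyset$ if there is none. Let $r_A$ be $0$ on the $\rho$-least members of $A\cap T$, equal to $\rho$ on its other members, and infinite elsewhere. This ranking has the required layers. The set $C_t(A)$ consists of those members of $A\cap\bigcup_iT_i$ that lexicographically minimise the pair (tier index, $\max\{\rho,t\}$). Minimisation of a fixed function satisfies (H) and (O), so Lemma 3.1 applies. ∎

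By Example 3.1, the new semantics is strictly more general.

We turn to postulates. System **PI** consists of the rules of **P** for each fixed situation, two postulates from [6],

$$\text{(Succ)}\ \ \alpha\mid\!\sim_\gamma\gamma\qquad\qquad \text{(Ext)}\ \ \frac{\gamma\equiv\delta,\quad\alpha\mid\!\sim_\gamma\beta}{\alpha\mid\!\sim_\delta\beta}$$

and three rules that we call *widening*, *narrowing* and *exclusion*:

$$\text{(Wid)}\ \frac{\alpha\mid\!\sim_{\gamma\wedge\delta}\beta}{\delta\to\alpha\mid\!\sim_\gamma\delta\to\beta}\qquad
\text{(Nar)}\ \frac{\delta\to\alpha\mid\!\sim_\gamma\delta\wedge\beta}{\alpha\mid\!\sim_{\gamma\wedge\delta}\beta}\qquad
\text{(Excl)}\ \frac{\alpha\mid\!\sim_{\gamma\wedge\delta}\bot}{\alpha\wedge\delta\mid\!\sim_\gamma\bot}$$

Strengthening the situation from $\gamma$ to $\gamma\wedge\delta$ affects only the states that were sent to some $\neg\delta$-world. Nar says that a conclusion survives if it is settled before any such state becomes relevant. Wid says that a conclusion drawn under $\gamma\wedge\delta$ was already available under $\gamma$, unless such a state intervened. Excl says that an outcome which is impossible under $\gamma\wedge\delta$ does not become possible when it has more competitors.

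These rules correspond to a condition on layers.

**Definition 3.3** (Coherence). Suppose each $A\subseteq\mathcal U$ is assigned a ranking with layers $L_0(A),L_1(A),\ldots\subseteq A$. Write $A\approx_jB$ if $L_i(A)=L_i(B)$ for all $i<j$. The family is *coherent* if, for all $B\subseteq A$ and all $j$:

- (C1) if $A\approx_jB$, then $L_j(A)\cap B\subseteq L_j(B)$;
- (C2) if $A\approx_jB$ and $L_j(A)\subseteq B$, then $L_j(A)=L_j(B)$;
- (C3) every member of $B$ that lies in a layer of $A$ lies in a layer of $B$.

**Theorem 3.1** (Representation). *For a situated relation over a finite vocabulary, the following are equivalent.*

1. *It satisfies **PI** and RM.*
2. *There is a coherent family in which, for each $\gamma$, the ranking assigned to $[\gamma]$ satisfies exactly the conditionals in $\mid\!\sim_\gamma$.*
3. *It is generated by a universal Stalnaker interpretation.*
4. *It is generated by a similarity interpretation.*

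In particular, Lewis interpretations generate the same relations. The disagreement between Stalnaker and Lewis about unique closest worlds cannot be detected in this language.

Coherence does not constrain the order of the layers of $A$ and $B$ beyond the first place where they differ. The content of the theorem is that every such family still fits on one scale. Our construction uses ranks below $(N+1)^N$. Although each situation displays at most $N$ layers, exponentially many ranks can be necessary.

**Proposition 3.2.** *If $N\ge 3k+1$, some situated relation satisfying **PI** and RM is generated only by similarity interpretations with at least $2^k$ distinct finite ranks.*

## 4. Reasoning with situated conditionals under imaging

A *knowledge base* $\mathcal K$ is a finite set of statements. It *entails* a statement $c$ if every similarity interpretation satisfying $\mathcal K$ satisfies $c$. Theorem 3.1 does not by itself supply a calculus for entailment, since RM is not a Horn rule.

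There is also a probabilistic notion of validity, following Adams [2]. Let $P$ be a probability distribution on the states of a Stalnaker interpretation. Its image in the sense of Lewis [19] is $P_\gamma(w)=P\{s:f_s([\gamma])=\{w\}\}$. The *uncertainty* of $c=(\alpha\mid\!\sim_\gamma\beta)$ is

$$u_P(c)=P_\gamma([\alpha\wedge\neg\beta])\,/\,P_\gamma([\alpha]),$$

taken to be $0$ when the denominator vanishes.

**Theorem 4.1** (Completeness). *For a knowledge base $\mathcal K$ and a statement $c$, the following are equivalent.*

1. *$c$ is derivable from $\mathcal K$ in **PI**.*
2. *$\mathcal K$ entails $c$.*
3. *$u_P(c)\le\sum_{d\in\mathcal K}u_P(d)$ for every distribution $P$ on the states of a Stalnaker interpretation.*

*If they fail, the uncertainties of the premises can be made to tend to $0$ while that of $c$ stays bounded away from $0$.*

By Theorem 3.1, restricting to universal Stalnaker interpretations does not change entailment.

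For non-monotonic reasoning, we apply the construction of rational closure [15, 20] to sequences. A sequence *verifies* $\alpha\mid\!\sim_\gamma\beta$ if its first model of $\gamma$ exists and satisfies $\alpha\wedge\beta$. It *falsifies* the statement if that model exists and satisfies $\alpha\wedge\neg\beta$. A sequence interpretation satisfies $c$ iff every falsifier of finite rank is ranked strictly above some verifier.

**Definition 4.1** (Imaging Closure). Put $\mathcal K_0=\mathcal K$. Let $\mathcal K_{i+1}$ contain those $d\in\mathcal K_i$ such that every sequence verifying $d$ falsifies a member of $\mathcal K_i$. Let $\kappa^{\mathcal K}(s)$ be the least $i$ such that $s$ falsifies no member of $\mathcal K_i$, or $\infty$ if there is none. The *imaging closure* of $\mathcal K$ is the relation generated by this sequence interpretation.

**Proposition 4.1.** *The ranking $\kappa^{\mathcal K}$ satisfies $\mathcal K$. For every similarity interpretation satisfying $\mathcal K$, with images $\kappa_A$, we have $\kappa^{\mathcal K}_A(w)\le\kappa_A(w)$ for all $A$ and $w$.*

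*Proof.* Suppose $s$ has finite rank $i$ and falsifies $d\in\mathcal K$. Then $d\in\mathcal K_l\setminus\mathcal K_{l+1}$ for some $l<i$, so $d$ has a verifier of rank at most $l$.

For the second claim, Lemma 3.1 lets us assume that $\kappa$ ranks sequences. We show by induction on $i$ that no $s$ with $\kappa(s)\le i$ falsifies a member of $\mathcal K_i$. If $s$ falsified $d\in\mathcal K_i$, then $d$ would have a verifier $s'$ with $\kappa(s')<i$. So $i\geq1$, and $s'$ falsifies no member of $\mathcal K_{i-1}$. This contradicts $d\in\mathcal K_i$. Hence $\kappa^{\mathcal K}\le\kappa$ pointwise, and the same holds for the images. ∎

Thus a single model makes every valuation as typical as possible in every situation at once. If all situations in $\mathcal K$ are $\top$, only the first member of a sequence matters, and the relation $\mid\!\sim_\top$ of the closure is rational closure.

**Corollary 4.1.** *$\mathcal K$ entails $\alpha\mid\!\sim_\gamma\beta$ iff $\alpha\mid\!\sim_\gamma\bot$ is in the imaging closure of $\mathcal K'=\mathcal K\cup\{\alpha\mid\!\sim_\gamma\neg\beta\}$.*

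*Proof.* The forward direction follows from And and RW. Conversely, take a sequence interpretation satisfying $\mathcal K$ but not $\alpha\mid\!\sim_\gamma\beta$. Let $s$ be a falsifier of least rank, say $t$. No verifier has rank below $t$. Give rank $\infty$ to every sequence except $s$ and those of rank below $t$. The result satisfies $\mathcal K'$, and its image on $[\gamma]$ gives $[\alpha]$ finite rank. By Proposition 4.1, so does the image of $\kappa^{\mathcal K'}$. ∎

## 5. Computing entailment from knowledge bases

The number of sequences is doubly exponential in the number of atoms, but they need not be enumerated. Write $d=(\alpha_d\mid\!\sim_{\gamma_d}\beta_d)$. For a knowledge base $J$, let

$$\overline J=\bigwedge_{d\in J}(\gamma_d\wedge\alpha_d\to\beta_d).$$

The following procedure finds the statements that still constrain the closest $\gamma$-world.

**Algorithm 1:** $\mathtt{Residue}(J,\gamma)$

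1. While some $d\in J$ makes $\overline J\wedge\neg\gamma\wedge\gamma_d$ satisfiable, remove one such $d$ from $J$.
2. Return $J$.

**Lemma 5.1.** *Let $R=\mathtt{Residue}(J,\gamma)$ and $x\in[\gamma]$. Then $x$ is the first model of $\gamma$ in some sequence that falsifies no member of $J$ iff $x$ satisfies $\overline R$.*

*Proof.* Suppose $x$ satisfies $\overline R$. List the witnesses of the successful tests in order, then $x$, omitting repetitions. The first model of $\gamma$ is $x$. For $d\in J$, the first model of $\gamma_d$, if any, was listed while $d$ was still present. It therefore satisfies $\gamma_d\wedge\alpha_d\to\beta_d$, and $d$ is not falsified.

Conversely, let $(w_1,\dots,w_m,x,\dots)$ falsify no member of $J$, with all $w_l\notin[\gamma]$. Observe that if no earlier member of the sequence satisfies any $\gamma_d$ with $d\in R$, then the current member satisfies $\overline R$. If that member is $w_l$, it satisfies no such $\gamma_d$ either, since the loop has ended. By induction the observation applies to every $w_l$, and then to $x$. ∎

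**Algorithm 2:** $\mathtt{ImagingClosure}(\mathcal K,\ \alpha\mid\!\sim_\gamma\beta)$

1. Set $n=|\mathcal K|$ and $\mathcal K_0=\mathcal K$.
2. For $i=0,\dots,n-1$, let $\mathcal K_{i+1}$ contain those $d\in\mathcal K_i$ for which $\overline{\mathtt{Residue}(\mathcal K_i,\gamma_d)}\wedge\gamma_d\wedge\alpha_d\wedge\beta_d$ is unsatisfiable.
3. Find the least $i\le n$ for which $\varphi_i=\overline{\mathtt{Residue}(\mathcal K_i,\gamma)}\wedge\gamma\wedge\alpha$ is satisfiable.
4. Return true if there is no such $i$ or if $\varphi_i\models\beta$. Otherwise return false.

**Example 5.1.** For $\mathcal K=\{d_1,\dots,d_4\}$ we get $\mathcal K_1=\{d_2,d_4\}$, $\mathcal K_2=\emptyset$ and $\mathtt{Residue}(\mathcal K_0,\neg\mathsf h)=\{d_3,d_4\}$. For a further atom $\mathsf r$, the closure contains both $\mathsf r\mid\!\sim_{\neg\mathsf h}\neg\mathsf e$ and $\mathsf r\wedge\neg\mathsf h\mid\!\sim_\top\mathsf e$, neither vacuously.

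### 5.1. Computational complexity

**Theorem 5.1.** *Membership in the imaging closure of a knowledge base with $n$ statements, and entailment from it, can be decided with $O(n^4)$ propositional satisfiability tests. Both problems are solvable in polynomial time if, in the knowledge base and the query, all situations and antecedents are conjunctions of atoms and all consequents are literals or $\bot$.*

*Proof.* By Lemma 5.1, Step 2 computes the sets of Definition 4.1, which are constant from index $n$ onwards. By the same lemma, the models of $\varphi_i$ are the $w\in[\alpha]$ with $\kappa^{\mathcal K}_{[\gamma]}(w)\le i$. So Algorithm 2 is correct. It calls Algorithm 1 $O(n^2)$ times, and each call makes $O(n^2)$ tests. Entailment reduces to the closure by Corollary 4.1. Under the stated restriction, every tested formula is Horn. ∎

## 6. Adding factual evidence

In $\alpha\mid\!\sim_\gamma\beta$, the condition $\alpha$ concerns the supposed situation. Causal explanation also uses evidence about the actual world, which is absorbed before the supposition is made [21].

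**Definition 6.1** (Evidential Statement). An *evidential statement* has the form $(\varepsilon:c)$, for a sentence $\varepsilon$ and a statement $c$. It holds in $M$ if $c$ holds in $M^\varepsilon$, the result of giving rank $\infty$ to every state whose label falsifies $\varepsilon$.

**Theorem 6.1.** *For every $k$ there are a finite vocabulary and a set $\Sigma$ of evidential statements over it such that:*

1. *for any $k$ evidential statements, some universal Stalnaker interpretation satisfies exactly those among them that belong to $\Sigma$;*
2. *a finite subset of $\Sigma$ entails, over all similarity interpretations, an evidential statement outside $\Sigma$.*

Say that a postulate has *width* $k$ if each of its instances is a Boolean combination of at most $k$ evidential statements. Arbitrary side conditions on the sentences are allowed. A rule with $p$ premises has width $p+1$.

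**Corollary 6.1.** *No set of postulates of bounded width characterises, over all finite vocabularies, the sets of evidential statements generated by similarity interpretations. No sound set of rules of bounded width is complete for their entailment over all finite vocabularies. The same holds for Lewis and for Stalnaker interpretations.*

*Proof.* By item 1, $\Sigma$ obeys every sound postulate of width $k$. By item 2, it is not closed under entailment, and hence is generated by no interpretation. ∎

## 7. Related work

The language, and the programme of studying it through postulates, a least model and propositional tests, are those of Casini, Meyer and Varzinczak [6]. Leisegang, Meyer and Varzinczak [17] adapt situated conditionals to standpoints, where the subscript is a standpoint symbol.

Imaging itself is not new. It is due to Lewis [19], and its qualitative counterpart is the update of Katsuno and Mendelzon [12]. Eva, Shear and Fitelson [8] compare these forms of supposition. Dubois and Prade [7] consider imaging of possibility distributions. Boutilier [5] and Friedman and Halpern [11] give models that combine update with revision. Flaminio, Godo and Rosella [10] identify imaged possibility with the possibility of Stalnaker and Lewis conditionals, and Rosella, Flaminio and Bonzio [22] study the probability of counterfactuals. We know of no earlier characterisation of the purely comparative information in the images, and of no complete calculus for it.

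Lemma 3.1 applies the theorem of Aizerman and Malishevski [3] at each rank. Lehmann [14] connects such choice functions with non-monotonic logic. For probabilities, the corresponding numerical characterisation is Falmagne's random utility theorem [9]. In Theorem 3.1, by contrast, no numbers are given.

Lemma A.1 below and the bound on uncertainties follow Adams [2], and Definition 4.1 follows [15, 20]. The new steps are the passage from sequences back to rules about situations (Lemma A.2) and to propositional tests (Lemma 5.1). The proof of Theorem 6.1 uses the idea of Schlechta's 'hamster wheels' [23], developed by Ben-Naim [4], for the distance semantics of [16].

## 8. Concluding remarks

Over a finite vocabulary, the interaction between ranked expectations and closest-world supposition, as far as situated conditionals express it, is captured by widening, narrowing and exclusion. With these rules, the representation theorem, the completeness theorem and the probabilistic interpretation of defeasible conditionals all extend to counterfactual situations. No finite list of schemata does the same once factual evidence is admitted.

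We have not characterised the interpretations with only one state per valuation, as used in [12], or those that arise from structural causal models. Also, imaging closure is cautious about additions to the situation: from $\top\mid\!\sim_{\mathsf b}\mathsf f$ it obtains $\mathsf r\mid\!\sim_{\mathsf b}\mathsf f$, but not $\top\mid\!\sim_{\mathsf b\wedge\mathsf r}\mathsf f$. Theorem 3.1 describes the class of relations within which a bolder closure could be sought.

## Appendix A. Proofs

Associate with $c=(\alpha\mid\!\sim_\gamma\beta)$ the triple

$$\langle A_c;V_c,F_c\rangle=\langle[\gamma];\ [\gamma\wedge\alpha\wedge\beta],\ [\gamma\wedge\alpha\wedge\neg\beta]\rangle .$$

A similarity interpretation satisfies $\langle A;V,F\rangle$ iff $\kappa_A(F)=\infty$ or $\kappa_A(V)<\kappa_A(F)$.

Statements with the same triple are interderivable in **PI**. Indeed, Ext lets us make their situations identical, Succ and **P** give $\neg\gamma\mid\!\sim_\gamma\bot$, and Theorem 2.1(b) does the rest. For $B\subseteq A$ and disjoint $V,F\subseteq B$, the three new rules read:

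- (Wid) from $\langle B;V,F\rangle$ infer $\langle A;V\cup(A\setminus B),F\rangle$;
- (Nar) from $\langle A;V,F\cup(A\setminus B)\rangle$ infer $\langle B;V,F\rangle$;
- (Excl) from $\langle B;\emptyset,F\rangle$ infer $\langle A;\emptyset,F\rangle$.

### Proof of Lemma 3.1

*Necessity.* Each $f_s$ satisfies (H), because a state that is minimal among those labelled in $A$, and is labelled in $B$, is minimal among those labelled in $B$.

Each $f_s$ also satisfies (O). Suppose $f_s(A)\subseteq B\subseteq A$, and let a state be minimal for $B$ but not for $A$. By finiteness, some state minimal for $A$ lies below it. That state is labelled in $B$, a contradiction.

Both conditions are preserved by pointwise unions, and $C_t(A)=\bigcup_{\kappa(s)\le t}f_s(A)$.

*Sufficiency.* Fix $t$, and write $C=C_t$ and $\Omega=\{u:u\in C(\{u\})\}$. By (H), $C(B)\subseteq\Omega$ for all $B$. So $C(B)=C(B\cap\Omega)$ by (O). Also by (O), $C(R)\ne\emptyset$ whenever $\emptyset\ne R\subseteq\Omega$.

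Given $w\in C(A)$, enumerate $\Omega$ by repeatedly choosing a member of $C(R)$, where $R$ is the set not yet listed. While $w$ is unlisted, choose outside $A$ if possible. When this first becomes impossible, we have $C(R)\subseteq A\cap\Omega\subseteq R$. Then $C(R)=C(A)$, and we choose $w$.

The resulting sequence $s$ has $f_s(A)=\{w\}$. Moreover $f_s(B)\subseteq C(B)$ for all $B$. For if $u$ is the first member of $s$ in $B$, and was chosen from $C(R)$, then $B\cap\Omega\subseteq R$, and (H) gives $u\in C(B\cap\Omega)=C(B)$.

Now give each sequence $s$ as its rank the least $t$ such that $f_s(B)\subseteq C_t(B)$ for all $B$, or $\infty$ if there is none. Then $\kappa_A\ge r_A$ by definition, and $\kappa_A\le r_A$ by the construction above.

Under the last hypothesis of the lemma, $\Omega$ is independent of $t$, so it suffices to keep the enumerations of $\Omega$ as states (none if $\Omega=\emptyset$). Let $s$ order all these states by the position of their labels in $s$, breaking ties so that $s$ comes first. This leaves $f_s$ unchanged and gives a universal Stalnaker interpretation. ∎

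### Proof of Theorem 3.1

The implication (3)⇒(4) is trivial.

**(4)⇒(1).** The rules of **P** and RM hold by Theorem 2.1. Succ and Ext are immediate, and Excl is the right inequality in (1).

For Wid, assume the premise and $\kappa_A(F)<\infty$. Then $\kappa_B(F)<\infty$, and inequality (1) gives

$$\kappa_A(V\cup(A\setminus B))\le\kappa_B(V)<\kappa_B(F)\le\kappa_A(F).$$

For Nar, assume the premise and $\kappa_B(F)<\infty$. Then $\kappa_A(F\cup(A\setminus B))<\infty$, and

$$\kappa_B(V)\le\kappa_A(V)<\kappa_A(F\cup(A\setminus B))\le\kappa_B(F).$$

**(1)⇒(2).** By Ext and Theorem 2.1(a), each $A$ has a ranking representing $\mid\!\sim_A$. By Succ, its layers lie in $A$.

Let $B\subseteq A$ and $A\approx_jB$. Take $\gamma,\delta,\alpha$ with

$$[\gamma]=A,\qquad[\delta]=B,\qquad[\alpha]=\mathcal U\setminus\textstyle\bigcup_{i<j}L_i(A).$$

The removed layers lie in $B$, so $\delta\to\alpha$ is equivalent to $\alpha$. The models of $\alpha$ of least finite rank form $L_j(A)$ in the situation $\gamma$, and $L_j(B)$ in the situation $\gamma\wedge\delta$.

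Wid, with $[\beta]=L_j(B)$, gives (C1). If $L_j(A)\subseteq B$, then Nar, with $[\beta]=L_j(A)$, gives $L_j(B)\subseteq L_j(A)$. Together with (C1) this is (C2). Excl, applied to a single valuation, gives (C3).

**(2)⇒(3).** We first prove two claims about a coherent family.

*Claim 1. Each class of $\approx_j$ is closed under unions.*

Let $A\approx_jB$ and $D=A\cup B$. Suppose $D\approx_iA$ for some $i<j$, as holds for $i=0$. Applying (C1) to $A\subseteq D$ and to $B\subseteq D$ gives

$$L_i(D)\subseteq L_i(A)\cup L_i(B)=L_i(A)\subseteq A.$$

By (C2), $D\approx_{i+1}A$. The claim follows by induction.

So the $\approx_{i+1}$-class of $A$ has a largest member $A^{(i)}$. Put $m_i(A)=|A^{(i)}|$, and note that $|A|\le m_i(A)\le N$.

*Claim 2. If $B\subseteq A$, $A\approx_iB$ and $L_i(A)\ne L_i(B)$, then $m_i(B)<m_i(A)$.*

Let $D=A\cup B^{(i)}$. By Claim 1, $D\approx_iA\approx_iB^{(i)}$. By (C1),

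$$L_i(D)\cap B^{(i)}\subseteq L_i(B^{(i)})=L_i(B)\subseteq A.$$

Hence $L_i(D)\subseteq A$, and (C2) gives $D\approx_{i+1}A$. Thus $B^{(i)}\subseteq D\subseteq A^{(i)}$. The sets $B^{(i)}$ and $A^{(i)}$ have different layers at index $i$, so they are distinct. This proves the claim.

We now define the common scale. For $0\le j\le N$, let

$$\tau_j(A)=\sum_{i<j}m_i(A)\,(N+1)^{N-1-i}.$$

This is the number whose $N$ digits in base $N+1$ are $m_0(A),\dots,m_{j-1}(A),0,\dots,0$. It depends only on the $\approx_j$-class of $A$. For $A\neq\emptyset$ it increases strictly with $j$.

Put $r_A(w)=\tau_j(A)$ for $w\in L_j(A)$, and $r_A(w)=\infty$ if $w$ lies in no layer of $A$. Then $r_A$ has the prescribed layers, and $r_{\{u\}}(u)\in\{0,\infty\}$. By Lemma 3.1, it remains to check (H) and (O).

For (H), let $B\subseteq A$ and $w\in B\cap L_j(A)$. We show that $r_B(w)\le r_A(w)$. If $A\approx_jB$, then $w\in L_j(B)$ by (C1), and the ranks are equal.

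Otherwise let $i<j$ be least with $L_i(A)\ne L_i(B)$. By (C3), $w$ lies in a layer of $B$. The index of that layer is at least $i$, since the earlier layers are shared with $A$. So the first $i$ digits of $r_A(w)$ and $r_B(w)$ agree. The next digit is $m_i(A)$ in the former, and $0$ or $m_i(B)$ in the latter. By Claim 2, $r_B(w)<r_A(w)$.

For (O), let $C_t(A)\subseteq B\subseteq A$. Let $j$ be least such that $L_j(A)=\emptyset$ or $\tau_j(A)>t$. Then $C_t(A)=\bigcup_{i<j}L_i(A)$. Repeated use of (C2) gives $A\approx_jB$, and so $\tau_i(B)=\tau_i(A)$ for $i\le j$. If $L_j(A)=\emptyset$, then $L_j(B)=\emptyset$ by (C2). Otherwise $\tau_j(B)>t$. In both cases $C_t(B)=C_t(A)$. ∎

### Proof of Proposition 3.2

A *listing rule* on $X\subseteq\mathcal U$ lists each $A\subseteq X$ by repeatedly appending the first unlisted member of $A$, under a linear order on $X$ that depends only on the list so far. It extends to $\mathcal U$ by putting the other valuations last. Taking the listed valuations as singleton layers gives a coherent family, because sets with the same initial list use the same next order.

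A *chain* is a succession of pairs $(w,A)$, with $w\in A$, in which each step does one of the following:

- (a) enlarges $A$;
- (b) deletes from $A$ some valuations listed after $w$;
- (c) replaces $w$ by a valuation listed after it in $A$.

In any generating interpretation, $\kappa_A(w)$ is finite along a chain. By (1) it does not decrease at steps (a) and (b), and it increases at steps (c).

It therefore suffices to construct, on $3k+1$ valuations, a rule that lists a certain $o$ first whenever it is present, together with a chain from $(o,\{o\})$ having $2^k-1$ steps of type (c). The case $k=0$ is trivial.

Suppose the chain for $k$ ends at $(z,Z)$, and add three valuations $o',p,q$. The new rule begins with $o'$ when it is present. After $o'$ it prefers $p$, and then $q$. After the list $o'q$ it runs the old rule, with $p$ last. After the list $o'p$ it runs a copy of the old rule in which $o$ and $z$ are exchanged, with $q$ last. Elsewhere it is arbitrary.

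From $(o',\{o'\})$, steps (a) and (c) lead to $(o,\{o',q,o\})$. Follow the old chain with $o',q$ added, reaching $(z,Z\cup\{o',q\})$. Add $p$. The list now begins $o'pz$, so step (b) leads to $(z,\{o',p,z\})$. Finally, follow the copied chain with $o',p$ added. There are $2(2^k-1)+1=2^{k+1}-1$ steps of type (c). ∎

### Proof of Theorem 4.1

Say that a knowledge base $J$ *supports* $c$ if:

- (S1) every sequence that falsifies $c$ falsifies a member of $J$;
- (S2) every sequence that verifies a member of $J$ and falsifies none verifies $c$.

**Lemma A.1.** *If $\mathcal K$ entails $c$, then some $J\subseteq\mathcal K$ supports $c$.*

*Proof.* Suppose not, and put $J_0=\mathcal K$. If (S1) fails for $J_i$, let $s_i$ witness this and stop. Otherwise let $s_i$ witness the failure of (S2), and obtain $J_{i+1}$ by removing from $J_i$ the statements that $s_i$ verifies. Each such step removes something, so the process stops.

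Rank each chosen sequence by the first index at which it was chosen, and give all others rank $\infty$. If $s_i$ falsifies $d\in\mathcal K$, then $d\notin J_i$, so an earlier sequence verifies $d$. Hence $\mathcal K$ holds. No chosen sequence verifies $c$, and the last one falsifies it. Hence $c$ fails, a contradiction. ∎

**Lemma A.2.** *If $J$ supports $c$, then $c$ is derivable from $J$ in **PI**.*

*Proof.* We use the following form of Adams's quasi-conjunction.

(Q) From finitely many triples $\langle A;V_i,F_i\rangle$, infer $\langle A;V,F\rangle$, provided that $F\subseteq\bigcup_iF_i$ and $\bigcup_iV_i\setminus\bigcup_iF_i\subseteq V$.

This holds in every ranking. If $F$ has finite rank, take a member of $\bigcup_iF_i$ of least rank. Some member of some $V_i$ is ranked strictly lower, and it must belong to $V$. By Theorem 2.1(b), (Q) is derivable.

Put $A^*=\bigcup_{d\in J}A_d$ and $F^*=\bigcup_{d\in J}F_d$. We argue by induction on $|J|$. For a given $J$ we treat first all $c$ with $A_c\subseteq A^*$, and then the others. By the induction hypothesis, we may assume that no proper subset of $J$ supports $c$.

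Call a valuation *safe* if it lies outside $F^*$. Applying (S1) and (S2) to sequences of length one shows that

$$F_c\subseteq F^*,\qquad\text{and every safe member of any }V_d\ (d\in J)\text{ is in }V_c.\tag{2}$$

If $J=\emptyset$, then $F_c=\emptyset$, and $c$ follows by (Q) without premises.

Let $w\notin V_c$ be safe, and put $J_w=\{d\in J:w\notin A_d\}$. For a sequence $s$, let $ws$ be obtained by putting $w$ in front and deleting any later occurrence of it. Then $ws$ verifies and falsifies the same members of $J_w$ as $s$ does. By (2), it neither verifies nor falsifies any other member of $J$. There are two cases.

*Case 1: $w\notin A_c$.* Then $ws$ treats $c$ as $s$ does, so $J_w$ supports $c$. By minimality $J_w=J$, that is, $w\notin A^*$. We conclude that

$$A^*\setminus A_c\subseteq F^*.\tag{3}$$

*Case 2: $w\in A_c$.* Then no $ws$ verifies $c$. By (S2), no sequence verifies a member of $J_w$ while falsifying none. Hence, for each $d\in J_w$, the set $J_w$ supports $d^\bot=\langle A_d;\emptyset,F_d\rangle$.

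Each such $d^\bot$ is derivable from $J$. If $J_w\ne J$, this is the induction hypothesis. If $J_w=J$, then $w\in A_c\setminus A^*$, so $c$ belongs to the second round for $J$, while $d^\bot$ was treated in the first.

Now let $H$ be the union of the sets $J_w$ from Case 2, and let $A=A_c\cup A^*$. We can derive

$$\langle A;\emptyset,F_d\rangle\quad(d\in H)\qquad\text{and}\qquad\langle A;V_d\cup(A\setminus A_d),F_d\rangle\quad(d\in J\setminus H),$$

the former by Excl and the latter by Wid. We claim that (Q) yields $\langle A;V_c,F_c\cup(A\setminus A_c)\rangle$ from these.

The first proviso holds by (2) and (3). For the second, let $w\in V_d\cup(A\setminus A_d)$ be safe, where $d\in J\setminus H$. Then $w\in A_c$ by (3). If $w\notin V_c$, then $w\notin V_d$ by (2), so $w\notin A_d$. This gives $d\in J_w\subseteq H$, a contradiction.

An application of Nar now gives $c$. ∎

We return to the theorem. The implication (1)⇒(2) follows from Theorem 3.1, and (2)⇒(1) from the two lemmas.

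For (2)⇒(3), let $J\subseteq\mathcal K$ support $c$. A state $s$ of a Stalnaker interpretation has the same $f_s$ as the sequence of labels along $\prec_s$, with repetitions omitted. So (S1) and (S2) apply to states.

Let $x$ be the probability of falsifying a member of $J$, and $y$ the probability of verifying one while falsifying none. Then $c$ is falsified with probability at most $x$ and verified with probability at least $y$. If $x=0$, then $u_P(c)=0$. Otherwise

$$u_P(c)\le\frac{x}{x+y}\le\sum_{d\in J}\frac{P(d\text{ is falsified})}{x+y}\le\sum_{d\in J}u_P(d),$$

since each $d\in J$ is verified or falsified with probability at most $x+y$.

Finally, suppose (2) fails. By Theorem 3.1, some universal Stalnaker interpretation satisfies $\mathcal K$ but not $c$. It has a state of finite rank. Let $P(s)$ be proportional to $\eta^{\kappa(s)}$, with $\eta^\infty=0$, and let $\eta\to0^+$. Each $u_P(d)$ with $d\in\mathcal K$ tends to $0$. The least rank of a falsifier of $c$ is finite and no greater than that of any verifier, so $u_P(c)$ has a positive limit. This refutes (3) and proves the last assertion. ∎

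### Proof of Theorem 6.1

Take $n>\max\{k,3\}$ and distinct valuations $u,v_i,w_i$, for $i\in\mathbb Z_n$. Let $W_i$ list the $w_l$ with $l\notin\{i-1,i,i+1\}$. Consider the enumerations of $\mathcal U$

$$s_i=(v_i,W_i,u,w_i,\dots),\qquad s_i'=(v_i,W_i,w_i,u,\dots),$$

which have the same tail. Make the set of all enumerations of $\mathcal U$ into the states of a universal Stalnaker interpretation, as in the proof of Lemma 3.1. For $j\in\mathbb Z_n$, let $M_j$ give rank $0$ to each $s_i$, rank

$$x_i=1+((i-j)\bmod n)$$

to $s_i'$, and rank $\infty$ to all other states. Note that $x_i<x_{i+1}$ unless $j=i+1$.

Fix a situation $A$ and evidence $\varepsilon$. Call $i$ *live* if $f_{s_i}(A)\ne f_{s_i'}(A)$. In that case $f_{s_i'}(A)=\{w_i\}$, so $A$ contains $w_i$ and no member of $W_i$. Any two live indices are therefore adjacent. As $n\ge4$, there are at most two of them.

In the image of $M_j^\varepsilon$ on $A$, the valuations of rank $0$ and those of rank $\infty$ do not depend on $j$. Every other valuation is some $w_i$ with $i$ live, and has rank $x_i$. So the layers depend on $j$ only through at most one comparison between some $x_i$ and $x_{i+1}$. It follows that each evidential statement has the same truth value in all but at most one of the $M_j$.

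Let $\Sigma$ consist of the evidential statements true in at least $n-1$ of the $M_j$. Any $k$ statements have at most $k<n$ exceptional indices between them. This proves item 1.

For item 2, put $A_i=\{u,w_i,w_{i+1}\}$. For every $i$, the set $\Sigma$ contains

$$(v_i:\ w_{i+1}\mid\!\sim_{A_i}\bot),\qquad(v_{i+1}:\ w_i\mid\!\sim_{A_i}\bot),\qquad(v_i\vee v_{i+1}:\ w_i\vee w_{i+1}\mid\!\sim_{A_i}w_i).$$

The first two hold in every $M_j$, and the third holds unless $j=i+1$.

Let $M$ be any similarity interpretation satisfying these $3n$ statements. Let $y_i$ be the rank of $w_i$ in the image of $M^{v_i}$ on $\{u,w_i\}$. By the first statement and inequality (1), the image of $M^{v_i}$ on $A_i$ gives $w_i$ and $w_{i+1}$ the ranks $y_i$ and $\infty$. By the second, the image of $M^{v_{i+1}}$ on $A_i$ gives them the ranks $\infty$ and $y_{i+1}$.

The image of $M^{v_i\vee v_{i+1}}$ is the pointwise minimum of these two images. So the third statement says that $y_i<y_{i+1}$ whenever $y_{i+1}$ is finite. Since the indices form a cycle, there can be no least finite $y_i$, and all are infinite.

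Thus $M$ satisfies $(v_0:\ w_0\mid\!\sim_{u\vee w_0}\bot)$. This statement fails in every $M_j$, so it is not in $\Sigma$. ∎
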